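# A NEWTON-TYPE METHOD WITH A UNIVERSAL CONVERGENCE RATE FOR K-MATRIX LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many linear systems are needed to solve a linear complementarity problem (LCP). For a K-matrix, that is, a nonsingular M-matrix that need not be symmetric, we give a Newton-type method in which each equation is damped in proportion to its own residual. Each iteration solves one linear system, takes the full step, and multiplies a componentwise error bound by 3/4. This rate holds from the first iteration and does not depend on the dimension, the conditioning or strict complementarity. Thus $O(\log(1/\varepsilon))$ systems reduce the initial error bound by the factor $\varepsilon$. The best earlier bound of this kind known to us has an additional factor $n^{1/3}$ and requires symmetry. In high dimension, our count is optimal up to a constant among deterministic methods that access the matrix only through equality constrained convex quadratic subproblems. For H-matrices with positive diagonal, also with box constraints, a second method needs $O(\log^2(c/\varepsilon))$ systems, where $c$ is the condition number of the comparison matrix. Together with known randomized linear solvers, this gives nearly linear running time for these problems.

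*Mathematics subject classification:* 90C33, 65K15, 90C60.

*Key words:* LCP, M-matrix, H-matrix, Newton-type method, Global linear convergence, Iteration complexity.

## 1. Introduction

We study the linear complementarity problem (LCP)

$$
y=Mx+q,\qquad x\ge 0,\quad y\ge 0,\quad x^Ty=0, \tag{1}
$$

with given $M\in R^{n\times n}$ and $0\ne q\in R^n$. A vector $x$ is *feasible* if $x\ge0$ and $Mx+q\ge0$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $e$ for the vector of ones, and $z_+$ for the positive part of $z$. Inequalities and absolute values of vectors are componentwise, and logarithms are natural.

A P-matrix has positive principal minors. For such a matrix, (1) has a unique solution $(x^*,y^*)$. A *K-matrix* is a P-matrix with nonpositive off-diagonal entries. The comparison matrix $\langle M\rangle$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. We call $M$ an *$H_+$-matrix* if its diagonal is positive and $\langle M\rangle$ is a K-matrix, and we then put

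$$
c(M)=\|M\|\,\|\langle M\rangle^{-1}\|.
$$

Every K-matrix is an $H_+$-matrix, and every $H_+$-matrix is a P-matrix [9]. These classes arise in obstacle problems, optimal stopping and diffusion on graphs [5, 9, 10].

Newton-type methods reduce (1) to a sequence of linear problems. Zhang, Chen and Zhuo [19] base this reduction on the observation that $y=Mx+q$ is the easy part of (1). They keep it as a constraint and minimize a quadratic model of the Fischer–Burmeister residual, damped by a power of the residual norm as in [18]. For $P_0$-matrices they show that cluster points are solutions, and they obtain a superlinear rate at a strictly complementary limit. Results of this type do not bound the number of linear problems, and the experiments in [19] left the right amount of damping undecided. We address both points for K-matrices and $H_+$-matrices. Test problems LCP6, LCP9 and LCP13 of [19] belong to the first class, and LCP12 belongs to the second.

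The known bounds on the number of linear systems grow as a power of the dimension or of a condition number. For K-matrices, pivoting methods need $O(n)$ steps [4, 11], and the semismooth Newton method is a closely related active set method [12]. Interior point methods need $O(\sqrt n)$ steps to halve the gap of a monotone LCP [13]; see [15] for recent progress on sufficient matrices. The bound for the noninterior method of [3] is polynomial in a condition number of $M$. Splitting methods for $H_+$-matrices [2, 9] have rate bounds that tend to one as the conditioning deteriorates.

Two papers are closest to ours. Vladu [17] showed that an interior point method needs only $n^{1/3}$ iterations, up to logarithmic factors, when $M$ is a *symmetric* K-matrix. Chen, Peng and Wang [5] solved the graph Laplacian case in nearly linear sequential time by combinatorial techniques. As noted in [17], it is unclear how far their algorithm can be parallelized.

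Our method keeps the equation $y=Mx+q$, as in [19], but damps each equation by its own residual. Fix $d>0$ with $Md\ge0$. At a feasible point $x$, with a parameter $\mu>0$, put $F=\{i:x_i>\mu d_i\}$ and solve

$$
(Mu)_i+\frac{y_i}{\mu d_i}\,u_i=y_i\quad(i\in F),\qquad u_i=0\quad(i\notin F). \tag{2}
$$

The next point is $x-u$ and the next parameter is $3\mu/4$. Our results are as follows.

* For every K-matrix, $1+\lceil 3.5\log(1/\varepsilon)\rceil$ linear systems give a feasible $x$ with $\|x-x^*\|\le\varepsilon\|M^{-1}\|\|q\|$ (Theorem 2.1).
* In dimension $O(T^2)$, every deterministic method that accesses a K-matrix only through $T$ equality constrained convex quadratic subproblems can be forced to make an error of at least $48^{-T}/12$ (Theorem 3.2). The order $\log(1/\varepsilon)$ is therefore optimal in this model.
* For every $H_+$-matrix, also with box constraints, a second method reaches the error $\varepsilon\|\langle M\rangle^{-1}\|\|q\|$ with $O(\log^2(c(M)/\varepsilon))$ linear systems (Theorem 4.2).
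* This accuracy can be reached in randomized nearly linear time, and in polylogarithmic parallel depth when $M$ is also symmetric and diagonally dominant (Theorem 5.1).

Several ingredients have predecessors. Weighting a penalty by the residual of a known function, to get an error bound in the maximum norm, goes back to Lewy and Stampacchia [14]. Our second method follows an exponential penalty trajectory [8]. It uses the stability of exponentials under steps that are small in the maximum norm, as does [7].

Section 2 presents the method for K-matrices and proves its rate. Section 3 treats finite termination and the lower bound. Section 4 covers $H_+$-matrices and box constraints. Section 5 deals with inexact solves and running time, and Section 6 concludes.

## 2. Algorithm Model and Global Convergence

In this section $M$ is a K-matrix and $d>0$ satisfies $Md\ge0$. The choice $d=M^{-1}e$ is always possible, and $d=e$ works if the row sums of $M$ are nonnegative. We first collect some standard facts; see [9, Section 3.11].

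**Lemma 2.1.**

*(1) The sum of a principal submatrix of $M$ and a nonnegative diagonal matrix is a K-matrix, and its inverse is nonnegative.*

*(2) If $(Mg)_i\le0$ for every $i$ with $g_i>0$, then $g\le0$.*

*(3) Every feasible $x$ satisfies $x\ge x^*$.*

*Proof.* Part (1) is in [9]. For (2), suppose that $J=\{i:g_i>0\}$ is nonempty. The off-diagonal signs give $M_{JJ}g_J\le(Mg)_J\le0$. Part (1) then gives $g_J\le0$, a contradiction.

For (3), put $g=x^*-x$ and $y=Mx+q$. If $g_i>0$, then $x_i^*>0$, so $y_i^*=0$ and $(Mg)_i=-y_i\le0$. Now apply part (2). ∎

The next lemma shows that the full step is always feasible.

**Lemma 2.2.** *Let $x$ be feasible, $y=Mx+q$ and $\mu>0$. Then system (2) has a unique solution $u$. It satisfies $0\le u\le\mu d$, and $x-u$ is feasible.*

*Proof.* Put $A=M_{FF}+\operatorname{diag}(y_i/(\mu d_i))_{i\in F}$. By Lemma 2.1(1), $u_F=A^{-1}y_F\ge0$. Since $M_{FF}d_F\ge(Md)_F\ge0$, we have

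$$
A(\mu d_F)=\mu M_{FF}d_F+y_F\ge y_F .
$$

Hence $u_F\le\mu d_F<x_F$, and so $x-u\ge0$.

For $i\in F$, system (2) reads

$$
(Mu)_i=y_i\Big(1-\frac{u_i}{\mu d_i}\Big), \tag{3}
$$

which is at most $y_i$. For $i\notin F$ we have $u_i=0$ and $u\ge0$, so $(Mu)_i\le0\le y_i$. Thus $M(x-u)+q\ge0$. ∎

The key estimate says that the step is large in every component in which the error is large.

**Lemma 2.3.** *In the setting of Lemma 2.2, suppose that $x-x^*\le2\mu d$. Then*

$$
x-x^*\le\mu d+2u, \tag{4}
$$

*and consequently*

$$
0\le (x-u)-x^*\le\tfrac32\mu d. \tag{5}
$$

*Proof.* Put $g=x-x^*-\mu d-2u$ and consider an index $i$ with $g_i>0$. Then $x_i\ge x_i-x_i^*>\mu d_i$, so $i\in F$. Moreover,

$$
2u_i<x_i-x_i^*-\mu d_i\le\mu d_i .
$$

By (3), it follows that $2(Mu)_i\ge y_i$. Therefore

$$
(Mg)_i=y_i-y_i^*-\mu(Md)_i-2(Mu)_i\le0 .
$$

Lemma 2.1(2) gives $g\le0$, which is (4).

Averaging (4) with the assumption $x-x^*\le2\mu d$ gives the upper bound in (5). The lower bound follows from Lemma 2.2 and Lemma 2.1(3). ∎

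We can now state the method.

**Algorithm 2.1.**

**step 0.** Choose $d>0$ with $Md\ge0$, a feasible $x^0$, and $\mu_0>0$ with $x^0-x^*\le2\mu_0d$. Set $k:=0$.

**step 1.** Compute $y^k=Mx^k+q$. Solve (2) with $(x,y,\mu)=(x^k,y^k,\mu_k)$ to get $u^k$.

**step 2.** Set $x^{k+1}=x^k-u^k$, $\mu_{k+1}=\frac34\mu_k$ and $k:=k+1$. Return to step 1.

**Remark.** (i) Step 0 needs no knowledge of $x^*$. For any feasible $x^0$, it suffices that $2\mu_0d\ge x^0$. The *default start* is

$$
d=M^{-1}e,\qquad x^0=\|q\|\,d,\qquad \mu_0=\|q\|/2 .
$$

It is feasible because $y^0=\|q\|e+q\ge0$.

(ii) Without the term $y_iu_i/(\mu d_i)$, system (2) is Newton's equation for $y_F=0$ in the variables $x_F$. The added term is a componentwise damping of Levenberg–Marquardt type.

**Theorem 2.1.** *Let $M$ be a K-matrix. All iterates of Algorithm 2.1 are feasible, they decrease monotonically, and*

$$
0\le x^k-x^*\le 2\mu_0\Big(\frac34\Big)^k d\qquad(k=0,1,2,\dots). \tag{6}
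$$

*With the default start and $0<\varepsilon<1$, a total of $1+\lceil3.5\log(1/\varepsilon)\rceil$ linear systems gives $\|x^k-x^*\|\le\varepsilon\|M^{-1}\|\|q\|$.*

*Proof.* Feasibility and monotonicity follow from Lemma 2.2. Since $\frac32\mu_k=2\mu_{k+1}$, Lemma 2.3 gives (6) by induction. For the default start, $\|d\|=\|M^{-1}\|$ because $M^{-1}\ge0$. Finally, $1/\log(4/3)<3.5$. ∎

The problem studied in [17] is the symmetric case, with accuracy measured by the objective function. The same rate holds for that measure.

**Corollary 2.1.** *Let $M$ be a symmetric K-matrix and $f(x)=\frac12x^TMx+q^Tx$. Then*

$$
f(x^k)-\min_{x\ge0}f(x)\le2\mu_0\,(d^Ty^0)\Big(\frac34\Big)^k .
$$

*Proof.* By convexity and (6), $f(x^k)-f(x^*)\le(y^k)^T(x^k-x^*)\le2\mu_kd^Ty^k$. Also $d^T(y^0-y^k)=(Md)^T(x^0-x^k)\ge0$. ∎

**Remark.** (i) Suppose that $Me\ge0$, as for the usual monotone discretizations of obstacle problems. Let $z=-M^{-1}q$ be the unconstrained solution, and suppose that its largest violation $h=\|(-z)_+\|$ is positive. We have $x^*\ge z$, because $M(x^*-z)=y^*\ge0$. So we may start from $d=e$, $x^0=z+he$ and $\mu_0=h/2$. Then $\|x^k-x^*\|\le(3/4)^kh$ on every mesh and in every space dimension.

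(ii) Let $M$ be singular with nonpositive off-diagonal entries. Suppose that $Md\ge0$ for some $d>0$, and that $x^0$ is feasible. For every $\tau>0$, $M+\tau I$ is a K-matrix and $x^0$ remains feasible. If $2\mu_0d\ge x^0$, then (6) holds for the regularized solution $x^*_\tau$, with constants independent of $\tau$. By Lemma 2.1(3), $x_\tau^*$ increases as $\tau\downarrow0$ and stays below every feasible point of (1). It therefore tends to the least solution of (1).

## 3. Finite Termination and a Lower Bound

The bound (6) identifies the support of the solution, whether or not the solution is degenerate.

**Theorem 3.1.** *In the setting of Theorem 2.1, put $I^*=\{i:x_i^*>0\}$ and $I_k=\{i:x_i^k>2\mu_kd_i\}$. Then $I_k\subseteq I^*$ for all $k$. If $I^*\neq\emptyset$ and $\gamma=\min_{i\in I^*}x_i^*/d_i$, then $I_k=I^*$ whenever*

$$
k>\frac{\log(2\mu_0/\gamma)}{\log(4/3)} .
$$

*For such $k$, one further linear system gives $x^*$ exactly.*

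*Proof.* If $i\in I_k$, then $x_i^*\ge x_i^k-2\mu_kd_i>0$. The condition on $k$ means that $2\mu_k<\gamma$, so $x_i^k\ge x_i^*>2\mu_kd_i$ for all $i\in I^*$. The positive components of $x^*$ solve $M_{I^*I^*}x_{I^*}=-q_{I^*}$. ∎

Many methods converge superlinearly on each fixed problem. We now show that a large class of methods, including ours and that of [19], cannot do so uniformly in the dimension. Let

$$
\mathcal M_n=\{I-P:\ P\in R^{n\times n},\ P\ge0,\ Pe\le e/2\}.
$$

These are K-matrices with $\|M^{-1}\|\le2$.

A *subproblem method* is a deterministic procedure that knows $q$ and knows that $M\in\mathcal M_n$. In each call it chooses a convex quadratic function $f(x,y)$, which may depend on earlier replies in any way. The reply is the minimizer of $f$ subject to $y=Mx+q$, together with its multiplier. In other words, it is the solution $(x,y,\lambda)$ of

$$
\nabla_xf+M^T\lambda=0,\qquad \nabla_yf-\lambda=0,\qquad y-Mx=q. \tag{7}
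$$

We require $x\mapsto f(x,Mx+q)$ to be strictly convex for every $M\in\mathcal M_n$ that is consistent with the earlier replies. Then (7) is a nonsingular linear system. The method has no other access to $M$, and its other computations are unrestricted.

The direction-finding subproblem of [19] is one call. So is a system $(A+BM)x=b$ with known $A,B,b$ that is nonsingular on $\mathcal M_n$: take $f=\|Ax+B(y-q)-b\|_2^2$. This includes (2), products with $M$, and the usual systems of semismooth, smoothing and interior point methods.

**Lemma 3.1.** *Let $N=6\nu$, and let $U\subset R^N$ be a subspace with $e\in U$ and $\dim U\le\nu$. There is a vector $\xi\perp U$ with*

$$
\|\xi\|\le1,\qquad e^T\xi_+=e^T(-\xi)_+\ge N/8,
$$

*that has the following property. For every $p\in R^N$ there are $\xi'\in\{\xi,-\xi\}$ and a vector $g$, orthogonal to $U$ and to $p$, such that*

$$
\|g\|\le1,\qquad g^T\xi'_+\ge\tfrac23\,e^T\xi'_+ .
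$$

*Proof.* Let $\zeta$ be a vertex of the polytope $[-1,1]^N\cap U^\perp$. At most $\nu$ of its entries lie in $(-1,1)$. After changing its sign if necessary, the set $S=\{i:\zeta_i=1\}$ has at least $(N-\nu)/2$ elements.

Let $\xi$ be a vertex of the polytope of vectors in $[-1,1]^N\cap U^\perp$ that vanish outside $S$. At most $\nu$ of its entries in $S$ lie in $(-1,1)$. Since $e^T\xi=0$,

$$
s:=e^T\xi_+=e^T(-\xi)_+\ge\frac{|S|-\nu}{2}\ge\frac{3\nu}4=\frac N8 .
$$

Given $p$, choose $\alpha\in[0,1]$ and $\xi'=\pm\xi$ so that $g=\alpha\zeta+(1-\alpha)\xi'$ is orthogonal to $p$. Then $g\perp U$ and $\|g\|\le1$. We have $\zeta^T\xi'_+=s$. The inequality $t^2\ge t-\frac14$ gives $(\xi')^T\xi'_+\ge s-\nu/4\ge2s/3$. Hence $g^T\xi'_+\ge2s/3$. ∎

**Theorem 3.2.** *Let $T\ge1$ and $n=6(2T+1)(T+2)$. There is a vector $q$ with $\|q\|=1$ such that, for every subproblem method making at most $T$ calls, some $M\in\mathcal M_n$ forces its output $\hat x$ to satisfy*

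$$
\|\hat x-x^*\|\ge 48^{-T}/12 .
$$

*Proof.* We may assume that exactly $T$ calls are made. Put $\nu=2T+1$ and $N=6\nu$, and split the indices into blocks $0,1,\dots,T+1$ of size $N$. Let $q$ equal $-e$ on block $0$ and $\frac14 48^{1-k}e$ on block $k\ge1$.

The only nonzero blocks of $P$ will be those in positions $(k,k-1)$. They have the form

$$
P_k=\frac1{4N}\big(ee^T+\sigma_k\xi_kg_{k-1}^T\big),\qquad |\sigma_k|,\ \|\xi_k\|,\ \|g_{k-1}\|\le1 .
$$

Every such matrix $I-P$ lies in $\mathcal M_n$. Let $z_k$ be block $k$ of the solution of (1). Then $z_0=e$ and $z_k=(P_kz_{k-1}-\frac1448^{1-k}e)_+$. In particular, $z_k$ depends only on $P_1,\dots,P_k$. If $e^Tz_{k-1}=48^{1-k}N$, then

$$
z_k=\Big(\frac{\sigma_k\,g_{k-1}^Tz_{k-1}}{4N}\,\xi_k\Big)_+ . \tag{8}
$$

We fix $P_k$ and $g_k$ when the $k$th call is made. Let $M_k$ be the matrix with blocks $P_1,\dots,P_k$ and with $\sigma_j=0$ for $j>k$. We maintain three properties:

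(a) $M_k$ produces the first $k$ replies;

(b) $g_k$ is orthogonal to block $k$ of the $x$-part of each of these replies;

(c) $e^Tz_k=48^{-k}N$ and $g_k^Tz_k\ge\frac23e^Tz_k$.

They hold for $k=0$ with $g_0=e$.

Suppose that they hold for $k-1$, and consider the $k$th call. Let $\mathcal A$ be the coefficient matrix of (7) for $M_{k-1}$, and let $\omega_0$ be the corresponding solution. Let $\hat g$ be $g_{k-1}$ placed in block $k-1$, and for $\xi\in R^N$ let $\hat\xi$ be $\xi$ placed in block $k$. Put

$$
\omega_1=\mathcal A^{-1}(\hat g,0,0),\qquad \omega_2(\xi)=\mathcal A^{-1}(0,0,\hat\xi).
$$

If $M_{k-1}$ is changed by any multiple of $\hat\xi\hat g^T$, the additional terms in (7) are multiples of $(\hat g,0,0)$ and $(0,0,\hat\xi)$. Every solution of the changed system therefore lies in

$$
\operatorname{span}\{\omega_0,\omega_1,\omega_2(\xi)\}. \tag{9}
$$

Let $U$ be spanned by $e$, by block $k$ of the $x$- and $\lambda$-parts of the earlier replies, and by block $k$ of the $x$-parts of $\omega_0$ and $\omega_1$. Then $\dim U\le2k+1\le\nu$. Take $\xi$ from Lemma 3.1, and let $p$ be block $k$ of the $x$-part of $\omega_2(\xi)$. With $\xi'$ and $g$ from the lemma, set $\xi_k=\xi'$ and $g_k=g$.

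By (8) and (c), the choice $\sigma_k=1$ would give

$$
e^Tz_k\ge\frac1{4N}\cdot\frac23\,48^{1-k}N\cdot\frac N8=48^{-k}N .
$$

Choose $\sigma_k\in(0,1]$ so that $e^Tz_k=48^{-k}N$. Since $z_k$ is a positive multiple of $(\xi_k)_+$, Lemma 3.1 gives (c).

Every earlier reply satisfies $\hat g^Tx=0$ by (b), and $\hat\xi^T\lambda=0$ by the choice of $U$. Hence it remains valid for $M_k$. We answer the $k$th call according to $M_k$, which gives (a). Property (b) follows from (9), because $g_k$ is orthogonal to $U$ and to $p$.

After $T$ calls, choose $\xi_{T+1}$ of norm one and orthogonal to block $T+1$ of all $T$ multipliers. Both choices $\sigma_{T+1}=\pm1$ preserve every reply, so they lead to the same output. By (8) and (c), the two solutions are at distance $g_T^Tz_T/(4N)\ge48^{-T}/6$. The output is at least half this far from one of them. ∎

For $M\in\mathcal M_n$ and $\|q\|\le1$, Algorithm 2.1 can start from $d=e$, $x^0=2e$ and $\mu_0=1$. One call gives $y^0$, and each further call gives $u^k$ and $Mu^k$. The best error that can be guaranteed after $T$ calls in all dimensions therefore lies between $48^{-T}/12$ and $2(3/4)^{T-1}$.

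## 4. H-Matrices and Box Constraints

Let $l\le0\le r$, where infinite entries are allowed. We now consider the problem

$$
y=Mx+q,\qquad l\le x\le r,\qquad y_i>0\Rightarrow x_i=l_i,\qquad y_i<0\Rightarrow x_i=r_i . \tag{10}
$$

Problem (1) is the case $l=0$, $r=+\infty$. Any nonempty box can be translated to contain $0$. For a P-matrix, (10) has a unique solution $(x^*,y^*)$ [10]. The least element property used in Section 2 is no longer available, so we work with norms.

Let $M$ be a P-matrix. For a diagonal matrix $B$ with entries in $[0,1]$, put $M_B=(I-B)M+B$. Its determinant is a convex combination of $1$ and the principal minors of $M$, so $M_B$ is nonsingular. By compactness, there are numbers $\chi$ and $\beta$ such that

$$
\|M_B^{-1}B\|\le\chi,\qquad\|M_B^{-1}(I-B)\|\le\beta\qquad\text{for all such }B. \tag{11}
$$

Taking $B=I$ and $B=0$ shows that $\chi\ge1$ and $\beta\ge\|M^{-1}\|$. We put $\kappa=\beta\|M\|\ge1$.

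The matrices $M_B$ also underlie the error bounds of Chen and Xiang [6]. We separate the two bounds in (11) because $\beta$ will enter the iteration count only through its logarithm.

**Lemma 4.1.**

*(1) If $D\ge0$ is diagonal, then $\|(M+D)^{-1}D\|\le\chi$ and $\|(M+D)^{-1}\|\le\beta$.*

*(2) If $(z-\rho)_i(Mz-\sigma)_i\le0$ for all $i$, then $\|z\|\le\chi\|\rho\|+\beta\|\sigma\|$.*

*(3) If $m_{ii}-\sum_{j\ne i}|m_{ij}|\ge1$ for all $i$, then (11) holds with $\chi=\beta=1$.*

*Proof.* For (1), take $B=D(I+D)^{-1}$, so that $M_B=(I+D)^{-1}(M+D)$.

For (2), the sign condition lets us choose $B$ with $B(z-\rho)+(I-B)(Mz-\sigma)=0$. This means that

$$
M_Bz=B\rho+(I-B)\sigma, \tag{12}
$$

and the claim follows from (11).

For (3), let $z,\rho,\sigma$ satisfy (12), and choose $i$ with $|z_i|=\|z\|$. Multiplying row $i$ by the sign of $z_i$ gives $\|z\|\le b_{ii}\|\rho\|+(1-b_{ii})\|\sigma\|$. Now take $\sigma=0$ or $\rho=0$. ∎

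Fix $0<\varepsilon\le1/2$ and define

$$
\Lambda=2\log\frac{1024\,\kappa\chi^3}{\varepsilon},\qquad
\delta=\frac1{16\chi^2},\qquad
\theta=\frac{\delta}{2\Lambda},
$$

$$
\eta=\frac{\varepsilon\|q\|}{128\,\chi^3\Lambda},\qquad
\mu_*=\frac{\varepsilon\beta\|q\|}{2\chi\Lambda}.
$$

These choices give

$$
4\beta\eta=\delta\mu_*,\qquad \frac{8\kappa\|q\|}{\eta}=\Lambda\exp(\Lambda/2)\le\exp(\Lambda). \tag{13}
$$

For $x\in R^n$ and $\mu>0$, put

$$
a_i=\eta\exp\frac{l_i-x_i}{\mu},\qquad b_i=\eta\exp\frac{x_i-r_i}{\mu},\qquad G(x,\mu)=Mx+q-a+b, \tag{14}
$$

with $\exp(-\infty)=0$. The Jacobian of $G$ with respect to $x$ is $M+\operatorname{diag}(a+b)/\mu$. We call $(x,\mu)$ *centered* if

$$
|G(x,\mu)|\le\delta(a+b)+3\eta e .
$$

**Algorithm 4.1.**

**step 0.** Find $x^0$ with $\|Mx^0+q\|\le\eta$. Set $\mu_0=2\beta\|q\|$ and $k:=0$.

**step 1.** If $\mu_k\le\mu_*$, return $x^k$.

**step 2.** Evaluate $D_k=\operatorname{diag}(a+b)/\mu_k$ at $(x^k,\mu_k)$, and find $\Delta^k$ with

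$$
\|(M+D_k)\Delta^k+G(x^k,\mu_k)\|\le\eta .
$$

**step 3.** Set $x^{k+1}=x^k+\Delta^k$, $\mu_{k+1}=\mu_k/(1+\theta)$ and $k:=k+1$. Return to step 1.

**Lemma 4.2.** *If $(x,\mu)$ is centered, then all exponents in (14) are at most $\Lambda$, and*

$$
\|x-x^*\|\le\chi\Lambda\mu+5\beta\eta .
$$

*Proof.* Put $y=Mx+q=G(x,\mu)+a-b$. We have $a_i\le\eta$ when $x_i\ge l_i$, and $b_i\le\eta$ when $x_i\le r_i$. Since the point is centered, it follows that

$$
x_i\ge l_i\ \Rightarrow\ y_i\le5\eta-b_i/2,\qquad
x_i\le r_i\ \Rightarrow\ y_i\ge a_i/2-5\eta . \tag{15}
$$

Let $\bar y_i=\operatorname{sign}(y_i)(|y_i|-5\eta)_+$. By (15), $\bar y_i>0$ implies $x_i<l_i$, and $\bar y_i<0$ implies $x_i>r_i$. Since $l\le0\le r$, we get $x_i\bar y_i\le0$ for all $i$.

Write $\bar y=Mx-\sigma$, where $\|\sigma\|\le\|q\|+5\eta\le2\|q\|$. Lemma 4.1(2) with $\rho=0$ gives $\|x\|\le2\beta\|q\|$. Hence $\|y\|\le3\kappa\|q\|$. If $x_i<l_i$, then (15) and (13) give

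$$
a_i\le2(\|y\|+5\eta)\le8\kappa\|q\|\le\eta\exp(\Lambda).
$$

The same bound holds for $b_i$ if $x_i>r_i$. All other exponents are nonpositive, so the first claim follows.

Let $\bar x$ be the projection of $x$ onto the box. The first claim gives $\|x-\bar x\|\le\Lambda\mu$. Both $(\bar x,\bar y)$ and $(x^*,y^*)$ satisfy the bounds and implications in (10), so $(\bar x-x^*)_i(\bar y-y^*)_i\le0$ for all $i$. Apply Lemma 4.1(2) with $z=x-x^*$, $\rho=x-\bar x$ and $\sigma=y-\bar y$. ∎

**Lemma 4.3.** *Every pair $(x^k,\mu_k)$ generated by Algorithm 4.1 is centered.*

*Proof.* Since $\|x^0\|\le\beta(\|q\|+\eta)\le0.51\mu_0$, we have $a_i,b_i\le2\eta$ at the start. Thus $|G(x^0,\mu_0)|\le3\eta e$.

Now suppose that $(x,\mu)$ is centered and $\mu>\mu_*$. Let $D$ and $\Delta$ be as in step 2. Then $|(M+D)\Delta|\le\delta\mu De+4\eta e$. We can therefore write $(M+D)\Delta=D\rho+\sigma$ with $\|\rho\|\le\delta\mu$ and $\|\sigma\|\le4\eta$. By Lemma 4.1(1) and (13),

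$$
\|\Delta\|\le\chi\delta\mu+4\beta\eta\le2\chi\delta\mu .
$$

Thus $\tau_i=\Delta_i/\mu$ satisfies $\tau_i^2\le\delta/4$.

Let $\tilde a,\tilde b$ be the values of $a,b$ at $(x+\Delta,\mu)$. Up to an error of at most $\eta$, component $i$ of $G(x+\Delta,\mu)$ equals

$$
\tilde b_i\big(1-(1+\tau_i)\exp(-\tau_i)\big)-\tilde a_i\big(1-(1-\tau_i)\exp(\tau_i)\big).
$$

For $|t|\le1$ we have $0\le1-(1+t)\exp(-t)\le t^2$. Hence

$$
|G(x+\Delta,\mu)|\le\tfrac\delta4(\tilde a+\tilde b)+\eta e . \tag{16}
$$

In particular, $(x+\Delta,\mu)$ is centered, and its exponents are at most $\Lambda$ by Lemma 4.2.

Replacing $\mu$ by $\mu'=\mu/(1+\theta)$ multiplies each finite exponent $s$ by $1+\theta$. We have

$$
0\le\exp(s)-\exp((1+\theta)s)\le\theta|s|\exp(s)\le\theta\qquad(s\le0),
$$

$$
0\le\exp((1+\theta)s)-\exp(s)\le\theta\Lambda\exp((1+\theta)s)\qquad(0\le s\le\Lambda).
$$

Let $w'$ be the value of $a+b$ at $(x+\Delta,\mu')$. These inequalities show that $\tilde a+\tilde b\le w'+2\theta\eta e$, and that $G$ changes by at most $\theta\Lambda w'+2\theta\eta e$. With (16) we obtain

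$$
|G(x+\Delta,\mu')|\le\Big(\frac\delta4+\theta\Lambda\Big)w'+\Big(1+2\theta+\frac{\delta\theta}2\Big)\eta e\le\delta w'+3\eta e .
$$

This completes the induction. ∎

**Theorem 4.1.** *Let $M$ be a P-matrix, let $\chi$ and $\beta$ be known numbers satisfying (11), and let $0<\varepsilon\le1/2$. Algorithm 4.1 stops after at most*

$$
\Big\lceil64\chi^2\Lambda\log\frac{4\chi\Lambda}{\varepsilon}\Big\rceil=O\Big(\chi^2\log^2\frac{\chi\kappa}{\varepsilon}\Big)
$$

*iterations. Its output satisfies $\|x-x^*\|\le\varepsilon\beta\|q\|$, where $x^*$ solves (10).*

*Proof.* The count follows from $\mu_0/\mu_*=4\chi\Lambda/\varepsilon$ and $\log(1+\theta)\ge\theta/2=1/(64\chi^2\Lambda)$. By Lemmas 4.2 and 4.3, the final error is at most $\chi\Lambda\mu_*+5\beta\eta\le\varepsilon\beta\|q\|$. ∎

For a general P-matrix, $\chi$ may be very large. For an $H_+$-matrix, a scaling makes it equal to one.

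**Theorem 4.2.** *Let $M$ be an $H_+$-matrix, let $x^*$ solve (10), and let $0<\varepsilon\le1/2$. A point $x$ with*

$$
\|x-x^*\|\le\varepsilon\,\|\langle M\rangle^{-1}\|\,\|q\| \tag{17}
$$

*can be computed from one linear system with matrix $\langle M\rangle$ and $O(\log^2(c(M)/\varepsilon))$ linear systems with matrices $M+D$, where $D\ge0$ is diagonal.*

*Proof.* Solve $\langle M\rangle d=2e$ with a residual of norm at most one. Then $e\le\langle M\rangle d\le3e$, so $d>0$ and $\|d\|\le3\|\langle M\rangle^{-1}\|$.

The substitution $x=\operatorname{diag}(d)\tilde x$ gives a problem of the form (10) with matrix $\tilde M=M\operatorname{diag}(d)$. By Lemma 4.1(3), we may take $\chi=\beta=1$ for this matrix, and then $\kappa\le3c(M)$. Theorem 4.1 with tolerance $\varepsilon/3$ gives (17). In the original variables, each Newton matrix is $M$ plus a nonnegative diagonal matrix. ∎

## 5. Implementation

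Algorithm 4.1 already allows inexact solves. Algorithm 2.1 can also use them, without losing feasibility.

**Lemma 5.1.** *Let $M$ be a K-matrix and $Md\ge e$. Modify Algorithm 2.1 as follows. Solve the equations of (2) on $F$ with a residual of norm at most $\mu/20$, obtaining $\tilde u_F$. Use the step $\hat u$ with $\hat u_F=(\tilde u_F-\mu d_F/20)_+$ and $\hat u_i=0$ for $i\notin F$, and set $\mu_{k+1}=\frac45\mu_k$. Then all iterates are feasible, and (6) holds with $4/5$ in place of $3/4$.*

*Proof.* Let $A$ be as in the proof of Lemma 2.2, and let $u$ be the exact step. Put $v=\tilde u_F-\mu d_F/20$. Since $Ad_F\ge e$ and $A^{-1}\ge0$, we have $Av\le y_F$ and $|\tilde u_F-u_F|\le\mu d_F/20$. Hence

$$
u-\mu d/10\le\hat u\le u .
$$

If $\hat u_i>0$, then $\hat u_F\ge v$ with equality in component $i$, so

$$
(M\hat u)_i\le(A\hat u_F)_i\le(Av)_i\le y_i .
$$

If $\hat u_i=0$, then $(M\hat u)_i\le0\le y_i$. Thus $x-\hat u$ is feasible. By (5), its error is at most $(\frac32+\frac1{10})\mu d=2\cdot\frac45\mu d$. ∎

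To estimate the total work, we use two published results. Let $A$ be a K-matrix with $m$ nonzero entries, let $\bar c\ge\|A\|\|A^{-1}\|$ be known, and let $0<\tau\le1/2$.

* A randomized algorithm finds, with high probability, a vector $z$ with $\|Az-b\|\le\tau\|b\|$ in $m\log^{O(1)}(n\bar c/\tau)$ arithmetic operations [1].
* If $A$ is also symmetric and diagonally dominant, this can be done with work of the same form and parallel depth $\log^{O(1)}(n\bar c/\tau)$ [16].

These papers use other norms. Converting to the maximum norm changes only polynomial factors inside the logarithms. Below, evaluating an exponential or a logarithm counts as one operation.

**Theorem 5.1.** *Let $M$ be an $H_+$-matrix with $m$ nonzero entries, let $\bar c\ge c(M)$ be known, and let $0<\varepsilon\le1/2$. A randomized algorithm computes, with high probability, a point satisfying (17) in $m\log^{O(1)}(n\bar c/\varepsilon)$ operations. If $M$ is also symmetric and diagonally dominant, the parallel depth can be taken to be $\log^{O(1)}(n\bar c/\varepsilon)$.*

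*Proof.* We follow the proof of Theorem 4.2. The first system has the K-matrix $\langle M\rangle$, so the cited solvers apply directly.

Every other system has the form $Az=b$ with $A=M+D$. Write $A=A_0+C$, where $C$ consists of the positive off-diagonal entries of $A$. Then $\langle A\rangle=A_0-C=\langle M\rangle+D$. We use the standard doubling

$$
\hat A=\begin{pmatrix}A_0&-C\\-C&A_0\end{pmatrix}.
$$

This matrix has nonpositive off-diagonal entries. It maps $(v,v)$ to $(e,e)$, where $v=\langle A\rangle^{-1}e>0$. Hence it is a K-matrix, and $\|\hat A^{-1}\|=\|v\|\le\|\langle M\rangle^{-1}\|$. It is symmetric and diagonally dominant whenever $M$ is.

If $(z',z'')$ approximately solves $\hat A(z',z'')=(b,-b)$, then $z=(z'-z'')/2$ solves $Az=b$ with no larger residual.

It remains to bound the condition numbers and the required accuracy. We have $d_i\ge1/m_{ii}\ge1/\|M\|$. Every Newton step has $\mu_k>\mu_*$, and Lemma 4.2 bounds the exponential terms in (14) by $\eta\exp(\Lambda)$. It follows that $\|D\|/\|M\|$ and $\|G(x^k,\mu_k)\|/\eta$ are bounded by a polynomial in $\bar c/\varepsilon$. So is $\|q\|/\eta$. Each system therefore meets the stated work and depth bounds, and there are $O(\log^2(\bar c/\varepsilon))$ systems. A failed solve is detected from its residual and repeated. ∎

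For symmetric diagonally dominant K-matrices, Theorem 5.1 removes the factor $n^{1/3}$ from both the work and the depth bounds of [17]. Its work bound, unlike those of [5, 17], does not require symmetry.

## 6. Conclusion

For K-matrices, an LCP costs a constant number of linear systems per digit of accuracy, and the constant is the same for all matrices. The method achieving this damps each equation in proportion to its own residual. It needs neither a line search nor strict complementarity, and no deterministic subproblem method has a better order uniformly in the dimension. For $H_+$-matrices and box constraints, the count is polylogarithmic in the condition number and the accuracy.

We do not know whether the dependence on $c(M)$ in Theorem 4.2 is necessary, or whether the square of the logarithm can be removed. The best universal rate for K-matrices lies between $1/48$ and $3/4$, and its value is open. Our results do not improve the known bounds for general positive semidefinite or $P_0$-matrices. We have not tested the methods numerically.
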